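# Causal Discovery with Cycles and Confounders from Generic Covariate-Varying Additive Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether heterogeneous observational data determine a causal graph that has both feedback loops and unmeasured confounders. We study uniquely solvable systems in which each variable is a sum of smooth nonparametric effects of its parents and a noise term. The effects vary with one observed continuous covariate. The joint noise law is unknown, may be dependent, and does not vary with the covariate. Fix any directed graph and any noise density satisfying an explicit regularity condition, for example a Gaussian, or a Gaussian convolved with an arbitrary confounding distribution. We prove that, for generic effects, the true graph is the unique sparsest graph among all smooth models of this form that fit the data, whatever their noise laws. We find all equivalent models on that graph, which gives a necessary and sufficient graphical condition for identifying each direct effect. We also give a consistent graph estimator over compact model classes. Generic effects are nonlinear, and we show that the conclusion can fail for linear effects.

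## 1 INTRODUCTION

Many systems studied in biology and economics are observed at an equilibrium of feedback loops, and their components share causes that nobody has measured. Either feature makes it difficult to learn a causal graph without experiments. If the dependence created by hidden causes is unrestricted, a homogeneous sample is of no help, because the empty graph with dependent noises explains it perfectly. Heterogeneous data offer a way forward when the causal effects change across the population and the noise law does not.

**Related work.** This idea is the basis of the CHOD model of Zhou, He and Ni (2022), a linear Gaussian structural equation model (SEM) whose coefficients are functions of a covariate. They give identifiability conditions for confounded bivariate graphs, for confounded acyclic graphs, and for unconfounded graphs with disjoint cycles. They leave open multivariate graphs with both cycles and confounders, the identification of effects in such graphs, and nonlinear and non-Gaussian extensions. Ni (2026) reviews the area.

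For homogeneous data, cycles without confounders are treated by Lacerda et al. (2008) and Mooij et al. (2011). Li, Shen and Pan (2024) treat nonlinear acyclic models with Gaussian confounding. In linear non-Gaussian models with latent variables, unique identification is known for disjoint cycles (arXiv:2511.12333), and Dai et al. (2026) characterize distribution equivalence.

Linear models with cycles and confounders can also be learned from experiments (Hyttinen et al., 2012) or from shifts of the noises (Rothenhäusler et al., 2015). Nonlinear cyclic models have been studied with interventional data by Sethuraman and Fekri (2025), who allow confounders, and by Turkoglu et al. (2026), who allow unknown targets and recover an equivalence class. Montagna and Locatello (2026) identify acyclic graphs when the noises change and the mechanisms do not.

In econometrics, Brown (1983) and Roehrig (1988) sought to identify nonlinear simultaneous equations from independence between noises and covariates. Benkard and Berry (2006) found the obstacle: two equivalent models may be related by a transformation of the noises that changes with the covariate. Matzkin (2008) obtains identification by restricting how the covariates enter the equations.

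Here we treat cycles, confounders, nonlinearity and non-Gaussianity together. Our model is the causal additive model of Bühlmann et al. (2014), extended to allow cycles, dependent noises, and effects that vary with a scalar covariate. For every graph, every regular noise density and generic smooth effects, we show that (i) the graph is the unique sparsest one that fits the data, (ii) the effects are determined up to an explicit group of transformations, and (iii) the graph can be estimated consistently over compact model classes. The covariate may enter every equation. No genericity is required of the noise law, so Gaussian noises and independent noises are both covered. We know of no earlier result that identifies arbitrary cyclic graphs from observational data with nonparametric effects and a nonparametric joint noise law.

## 2 PRELIMINARIES OF CAUSAL DISCOVERY

Let $\mathcal G=(V,E)$ be a directed graph on $V=\{1,\dots,p\}$ without self-loops. Cycles may overlap and may have length two. We write $pa(j)$ and $ch(j)$ for the parents and children of $j$, and $an(j)$ for its ancestors, including $j$. The *strong component* $sc(j)$ consists of the nodes $k$ with $k\in an(j)$ and $j\in an(k)$. A *root* is a node without parents.

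An SEM expresses each $X_j$ through its parents and a noise $\varepsilon_j$. Unmeasured confounders appear as dependence among the noises. We impose no pattern on this dependence, and our target is the directed graph. Throughout, "smooth" means $C^\infty$, "a.e." refers to Lebesgue measure, and $e_1,\dots,e_p$ is the standard basis of $\mathbb R^p$.

## 3 METHOD

### 3.1 Proposed Model

Let $Z$ be an observed covariate that ranges over an open interval $\mathcal Z$. A *model on $\mathcal G$* is a system

$$X_j=\mu_j(Z)+\sum_{\ell\in pa(j)}f_{j\ell}(X_\ell,Z)+\varepsilon_j,\qquad j=1,\dots,p,\tag{1}$$

where $\mu_j(z)$ and $f_{j\ell}(t,z)$ are smooth, and $\varepsilon$ is independent of $Z$ and has a smooth positive density $q$. We write (1) as $F_z(X)=\varepsilon$ given $Z=z$. We require each $F_z$ to be a diffeomorphism of $\mathbb R^p$, so that the equilibrium is unique. This is automatic for acyclic graphs. It also holds under the stability condition $\max_j\sum_\ell\sup|\partial_tf_{j\ell}|<1$.

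The conditional density of $X$ is

$$q(F_z(x))\,|\det\nabla F_z(x)|.\tag{2}$$

The *direct effect* of $X_\ell$ on $X_j$ is the function $\partial_tf_{j\ell}$. CHOD corresponds to $\mu=0$, $f_{j\ell}(t,z)=b_{j\ell}(z)t$ and Gaussian $q$.

We call $q$ *regular* if it tends to zero at infinity and no directional derivative $\partial_v\log q$ with $v\ne0$ vanishes to infinite order at any point. Every positive real-analytic density that tends to zero at infinity is regular, since otherwise it would be constant along lines. In particular, $q$ is regular if $\varepsilon$ is the sum of a nondegenerate Gaussian vector and an independent confounding vector with any distribution.

### 3.2 Causal Structure Identifiability

Two models are *distribution equivalent* if they give the same density (2) for all $x$ and $z$.

A two-node feedback loop with $\mu=0$ shows where the information lies. Its density is

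$$q\big(x_1-f_{12}(x_2,z),\,x_2-f_{21}(x_1,z)\big)\,\big|1-\partial_tf_{12}(x_2,z)\,\partial_tf_{21}(x_1,z)\big|.$$

On the line $x_1=t$, the function $f_{21}$ enters only through its value and slope at $t$. More generally, each child of $\ell$ contributes one free function to the way the slices $\{x_\ell=t\}$ of the density change with $t$. A competing model can hide these functions in its noise law at one value of $z$. Its noise law is then a combination of $q$ and finitely many functions of one variable, and such a combination cannot reproduce a generic function of the two variables $(t,z)$.

To make "generic" precise, call $\mathcal C$ a *vocabulary* if it is a countable family of smooth real functions on open subsets of Euclidean spaces that contains addition and multiplication and is closed under partial differentiation. Let $\Omega_{\mathcal C}$ be the real vector space generated by symbols $dr$, one for each real number $r$, subject to the chain rule

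$$d\,g(r_1,\dots,r_n)=\sum_i\partial_ig(r_1,\dots,r_n)\,dr_i,\qquad g\in\mathcal C.\tag{3}$$

Informally, numbers have linearly independent differentials when no equation built from $\mathcal C$ ties them together. Let $\mathcal C_q$ be the smallest vocabulary containing $\log q$.

**Definition.** A model is *rich* if, for each node $\ell$ and a.e. $(t,z)$, the numbers $\partial_t^a\partial_z^bf_{j\ell}(t,z)$, where $j\in ch(\ell)$ and $a,b\geq0$, have linearly independent differentials in $\Omega_{\mathcal C_q}$.

**Proposition 1 (Generic Effects Are Rich).** *Fix $\mathcal G$ and $q$.*

*(a) Let the $f_{j\ell}$ be random smooth functions. Suppose that, for each $\ell$ and $(t,z)$, every finite collection of the derivatives $\partial_t^a\partial_z^bf_{j\ell}(t,z)$ has a joint density. Then the richness condition holds almost surely.*

*(b) Let $q$ be Gaussian and the $f_{j\ell}$ real-analytic. Suppose that, for each $\ell$, the functions $f_{j\ell}$, $j\in ch(\ell)$, jointly satisfy no nontrivial algebraic partial differential equation. Then the model is rich.*

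Our main result follows. The proofs of all statements are collected in Section S1.

**Theorem 1 (Arbitrary Cyclic Graphs with Confounders).** *Consider a rich model with regular noise density on any directed graph $\mathcal G=(V,E)$. Let a model of the form (1) on $\tilde{\mathcal G}=(V,\tilde E)$ be distribution equivalent to it.*

*(a) Every node has at least as many children in $\tilde{\mathcal G}$ as in $\mathcal G$.*

*(b) If $|\tilde E|\le|E|$, then $\tilde{\mathcal G}=\mathcal G$.*

The competing model need not be rich, and its noise density need not be regular. If it does have both properties, then (a) applies in both directions and (b) gives $\tilde{\mathcal G}=\mathcal G$. Within the class of rich models with regular noise, the graph is therefore identifiable without any appeal to sparsity. Outside this class some minimality is needed, since a function of a root's noise can be moved from another node's noise into its equation.

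Next we consider the effects. Write $k\prec j$ if $\{k\}\cup pa(k)\subseteq pa(j)$. This relation is transitive and strictly increases the number of parents. A *recombination* is a map $T:\mathbb R^p\to\mathbb R^p$ of the form

$$T(y)_j=y_j+c_j+\sum_{k\prec j}\tau_{jk}(y_k),$$

where $\tau_{jk}$ is smooth, and is linear unless $k$ is a root. Recombinations are triangular when the nodes are ordered by their number of parents. Substitution and back substitution show that they form a group.

**Theorem 2 (Causal Effects).** *Consider a rich model with regular noise density on $\mathcal G$. The models on $\mathcal G$ that are distribution equivalent to it are exactly those given by $T\circ F_z$ and noise $T(\varepsilon)$, where $T$ is a recombination that does not depend on $z$. The direct effect $\partial_tf_{j\ell}$ is the same in all of them if and only if no $k\prec j$ has $\ell\in\{k\}\cup pa(k)$.*

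Thus the covariate-dependent transformations of Benkard and Berry (2006) do not occur among these models. The remaining ambiguity has the same graphical pattern as the surrounded-node ambiguity in causal representation learning (Jin and Syrgkanis, 2024).

Two ideas in the proof are borrowed. The comparison between functions of two variables and combinations of functions of one variable goes back to Hilbert and to Ostrowski (1920). Abstract differentials and their Lie derivatives come from transcendence theory (Ax, 1971), and derivations that respect a given family of functions appear in Wilkie (2008). We prove everything that we need about them.

### 3.3 Structure Learning

Theorem 1 suggests choosing the sparsest graph whose residuals are independent of $Z$, in the spirit of minimum distance from independence (Brown and Wegkamp, 2002). Given independent observations $(x_i,z_i)$, $i=1,\dots,n$, put

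$$\varphi_n^F(u,v)=\frac1n\sum_{i=1}^n e^{\mathrm i\{u\cdot F_{z_i}(x_i)+vz_i\}},\qquad \Delta_n(F)=\int\big|\varphi_n^F(u,v)-\varphi_n^F(u,0)\varphi_n^F(0,v)\big|\,d\nu(u,v),$$

where $\nu$ is the standard Gaussian measure on $\mathbb R^{p+1}$.

Let $\mathcal K$ be a set of maps $F$ of the kind in Section 3.1, on arbitrary graphs, that is compact under locally uniform convergence. A fixed stability margin together with local bounds on the derivatives of each order defines such a set. Let $\mathcal K_{\mathcal G'}$ contain the members that can be written on $\mathcal G'=(V,E')$. Define $\hat{\mathcal G}_n$ as a minimizer of

$$\inf_{F\in\mathcal K_{\mathcal G'}}\Delta_n(F)+n^{-1/4}|E'|.$$

**Proposition 2 (Consistency).** *Suppose that the true model is rich, its noise density is regular, its map $F$ belongs to $\mathcal K$, and $Z$ has full support in $\mathcal Z$. Then $\mathbb P(\hat{\mathcal G}_n=\mathcal G)\to1$.*

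The estimator requires no model for the confounders. We make no claim about the cost of the optimization.

## 4 EXAMPLES

**Rich models near a given model.** Take any model that satisfies the stability condition, for instance a linear one. To each edge function add

$$\eta\sum_{m,n\ge1}2^{-m-n}\{\xi_{mn}\cos(mt+nz)+\xi'_{mn}\sin(mt+nz)\},$$

with all coefficients independent and uniform on $[-1,1]$. Stability persists for small $\eta>0$. No nonzero polynomial vanishes at all points $(\mathrm im,\mathrm in)$, so finitely many of these terms span any given finite set of Taylor coefficients. Proposition 1(a) applies, and the perturbed model is almost surely rich.

**Feedback networks.** If all nodes have the same number of parents, as in a directed cycle, then no pair satisfies $k\prec j$. Under the assumptions of Theorem 2, the structural equations and the joint noise law are determined up to a translation of the noise.

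**A confounded chain.** In $1\to2\to3$, the only relation is $1\prec2$. Under the same assumptions, the effect of $X_2$ on $X_3$ is identified and the effect of $X_1$ on $X_2$ is not, although both edges are identified.

**Linear effects.** Linear effects are not rich, because $\partial_t^2f_{j\ell}=0$. No amount of variation in $z$ can make up for this in general.

**Proposition 3 (Linear Gaussian Models).** *Let $p=4$ and $\varepsilon\sim N(0,I)$. Among the matrices with zero diagonal there is a nonempty open set $\mathcal O$, all of whose members have twelve nonzero entries, with the following property. For every smooth $B:\mathcal Z\to\mathcal O$, the model $X=B(Z)X+\varepsilon$ is distribution equivalent to a linear Gaussian model without the edge $1\to4$.*

## 5 DISCUSSION

For additive models with regular noise and generic nonlinear effects, one continuous covariate identifies the graph as the unique sparsest explanation, whatever the cycles and the pattern of confounding. This answers the multivariate question of Zhou, He and Ni (2022) in a nonlinear, non-Gaussian extension of their model. Proposition 3 shows that the same statement is false in the linear model with unrestricted smooth coefficients. Our theorems do not contain theirs, since neither linear effects nor finite spline expansions are rich.

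Several questions remain. The proof uses additivity across parents and an observed continuous covariate. We do not know whether every denser equivalent model must contain all the true edges. Convergence rates and efficient algorithms are also open.

# SUPPLEMENTARY MATERIALS

## S1 PROOFS

### S1.1 Differentials of Real Numbers

A *derivation* for $\mathcal C$ is a linear functional $\delta$ on $\Omega_{\mathcal C}$. We write $\delta r$ for its value on $dr$. The map $r\mapsto\delta r$ is additive, obeys the product rule and the chain rule for $\mathcal C$, and vanishes on the rationals. It need not be continuous. We apply $d$ and $\delta$ to vectors and matrices entrywise.

A family of numbers is *independent over* $C\subset\mathbb R$ if its differentials are linearly independent modulo the span of $dC=\{dr:r\in C\}$. In that case a derivation that vanishes on $C$ can be given arbitrary values on the family.

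**Lemma 1.** *Let $\mathcal C$ be a vocabulary.*

*(a) For a.e. $r\in\mathbb R^n$, the differentials $dr_1,\dots,dr_n$ are linearly independent.*

*(b) Take countably many smooth functions on an open subset of $\mathbb R^n$. For a.e. $r$ there are derivations $D_1,\dots,D_n$ for $\mathcal C$ with $D_i(h(r))=\partial_ih(r)$ whenever $h$ is one of these functions or one of their partial derivatives.*

*(c) For each derivation $D$, the rule $L_D(c\,dr)=(Dc)\,dr+c\,d(Dr)$ defines an additive map on $\Omega_{\mathcal C}$, and $L_D(c\omega)=(Dc)\omega+cL_D\omega$.*

*Proof.* (a) Suppose that $r$ has distinct coordinates and $\sum c_i\,dr_i=0$ with $c\neq0$. This relation is a linear combination of finitely many relations (3). List the distinct numbers involved as $v=(r,r')$. Each of the relations is the differential at $v$ of a function $y_k-g(y_{i_1},\dots,y_{i_m})$ that vanishes at $v$.

Keep a maximal subset of these functions with independent differentials at $v$. Their common regular zeros form a manifold $M$ containing $v$. The covector $c$ annihilates the projection of the tangent space of $M$ at $v$ onto the first $n$ coordinates. Hence $r$ is a critical value of the projection $M\to\mathbb R^n$. Only countably many $M$ can occur, so Sard's theorem gives the claim.

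(b) Add the functions and their derivatives to $\mathcal C$. Apply (a) to the enlarged vocabulary, and choose $D_i$ with $D_ir=e_i$.

(c) The rule is additive and satisfies the stated product formula on the free vector space of symbols. It sends $dg(r)-\sum_i\partial_ig(r)\,dr_i$ to an element whose class in $\Omega_{\mathcal C}$ is

$$\sum_i\big\{Dr_i\,d(\partial_ig(r))-D(\partial_ig(r))\,dr_i\big\}=\sum_{i,k}\partial_i\partial_kg(r)\,(Dr_i\,dr_k-Dr_k\,dr_i)=0.$$

It therefore passes to the quotient. ∎

*Proof of Proposition 1.* By Lemma 1(a), the dependent tuples of each length lie in a Borel null set. Part (a) follows from Fubini's theorem.

For (b), let $K$ be the countable field generated by the coefficients of the polynomial $\log q$. A nonzero polynomial over $K$ in the derivatives of the $f_{j\ell}$, $j\in ch(\ell)$, is a nonzero analytic function of $(t,z)$. So these derivatives are algebraically independent over $K$ at a.e. point. A field derivation of $\mathbb R$ over $K$ can take arbitrary values on them, and every such field derivation is a derivation for $\mathcal C_q$. ∎

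### S1.2 Eliminating the Competing Noise Law

**Lemma 2.** *Let $\mathcal C$ be obtained from $\mathcal C_q$ by adding countably many smooth functions of one variable and their derivatives. A rich model still satisfies the richness condition with $\Omega_{\mathcal C}$ in place of $\Omega_{\mathcal C_q}$.*

*Proof.* Fix $\ell$. Take a point $(t,z)$ at which the richness condition holds and at which Lemma 1(b), applied to the $f_{j\ell}$, supplies derivations $D_t,D_z$ for $\mathcal C$. Let $\omega\in\Omega_{\mathcal C_q}$ be a nontrivial combination of the elements $d(\partial_t^a\partial_z^bf_{j\ell}(t,z))$, and suppose that it vanishes in $\Omega_{\mathcal C}$. Then $\omega$ is a combination of finitely many, say $N$, elements

$$\theta(g,r)=dg(r)-g'(r)\,dr\in\Omega_{\mathcal C_q},$$

where each $g$ is one of the added functions. For $D\in\{D_t,D_z\}$,

$$L_D\theta(g,r)=d(g'(r)Dr)-g''(r)Dr\,dr-g'(r)\,d(Dr)=(Dr)\,\theta(g',r).$$

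Hence the elements $L_{D_t}^aL_{D_z}^b\omega$ with $a+b\le m$ lie in a space of dimension at most $N(m+1)$.

Now identify $d(\partial_t^a\partial_z^bf_{j\ell}(t,z))$ with the vector monomial $\xi^a\zeta^be_j$. The maps $L_{D_t}$ and $L_{D_z}$ multiply the homogeneous part of highest degree by $\xi$ and $\zeta$, respectively. The same $(m+1)(m+2)/2$ elements are therefore linearly independent. This is a contradiction for large $m$. ∎

Fix two models as in Theorem 1, and mark the objects of the competing model with tildes. Put $\lambda=\log q$ and $\tilde\lambda=\log\tilde q$. Choose any $z_0\in\mathcal Z$. From now on, $\mathcal C$ is the vocabulary obtained from $\mathcal C_q$ by adding $\exp$, $\log|\cdot|$, the functions $f_{j\ell}(\cdot,z_0)$ and $\tilde f_{j\ell}(\cdot,z_0)$, the constant functions $\mu_j(z_0)$ and $\tilde\mu_j(z_0)$, and all their derivatives.

Call a smooth function *tame* if it and all its partial derivatives satisfy (3) in $\Omega_{\mathcal C}$. Compositions of tame functions are tame. So is the inverse of a tame diffeomorphism $\Psi$: the relation $d\Psi(x)=\nabla\Psi(x)\,dx$ can be inverted, and the derivatives of $\Psi^{-1}$ are rational expressions in those of $\Psi$, composed with $\Psi^{-1}$. Distribution equivalence at $z_0$ gives

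$$\tilde\lambda=\big(\lambda\circ F_{z_0}+\log|\det\nabla F_{z_0}|-\log|\det\nabla\tilde F_{z_0}|\big)\circ\tilde F_{z_0}^{-1}.$$

Thus $\lambda,\tilde\lambda,q,\tilde q$ are all tame.

By Lemma 2 and Fubini's theorem, a.e. $z$ has the property that the independence in Lemma 2 holds for all $\ell$ and a.e. $t$. **Fix such a $z$ and suppress it from the notation.** Put

$$\gamma_\ell(t)=te_\ell-\sum_{j\in ch(\ell)}f_{j\ell}(t)e_j,\qquad F(x)=-\mu+\sum_\ell\gamma_\ell(x_\ell),$$

$$U_\ell=\operatorname{span}\{e_j:j\in ch(\ell)\},\qquad U_\ell^+=U_\ell\oplus\mathbb Re_\ell.$$

Then $\gamma_\ell\in U_\ell^+$, $\gamma_\ell'\in e_\ell+U_\ell$, and the higher derivatives lie in $U_\ell$.

Let $C\subset\mathbb R$ be countable. Treating its elements as constant functions, Lemma 1(b) gives, for a.e. $t$, a derivation $D$ with

$$DC=0,\qquad D\gamma_\ell^{(n)}(t)=\gamma_\ell^{(n+1)}(t),\qquad D\tilde\gamma_\ell^{(n)}(t)=\tilde\gamma_\ell^{(n+1)}(t)\quad(n\ge0).\tag{4}$$

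In particular $Dt=1$. The map $L_D$ sends $dt$ and each element of $dC$ to zero, so it preserves the span of any set of them.

The *jet of node $\ell$ at $t$* consists of $t$ and the numbers $f_{j\ell}^{(n)}(t)$, where $j\in ch(\ell)$ and $n\ge0$. Call a model *free* if, for every $\ell$ and every countable $C$, this jet is independent over $C$ for a.e. $t$.

The true model is free. Indeed, suppose that a nontrivial combination $\omega$ of the $df_{j\ell}^{(n)}(t)$ lies in the span of $dt$ and finitely many elements of $dC$. All the $L_D^m\omega$ then lie in this finite-dimensional space. But they involve derivatives of strictly increasing order, so they are linearly independent by the choice of $z$. Also, $dt$ is not in the span of $dC$, by (4).

### S1.3 Properties of Free Models

In a free model we can choose coordinates $x_k$ one after another, each outside a null set, so that their jets are jointly independent over a given countable set $C$. We call such a choice *generic over $C$*. Generic choices are dense.

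We use the following observation repeatedly. Suppose that a tame function, with some arguments fixed at elements of $C$, vanishes at a tuple that is independent over $C$. By (3), its partial derivatives in the remaining arguments vanish there too, and by iteration so do those of every order. In particular, a nonzero polynomial with coefficients in $\mathbb Q[C]$ cannot vanish at such a tuple.

Let $A(x)=\nabla F(x)$, whose $k$th column is $\gamma_k'(x_k)$. Let $w_\ell(x)$ be the $\ell$th row of $A(x)^{-1}$, and put $s(x)=(\nabla\lambda)(F(x))$. Write $A[\ell;v]$ for $A$ with column $\ell$ replaced by $v$. By Cramer's rule,

$$w_\ell\cdot v=\det A[\ell;v]/\det A,\tag{5}$$

and the numerator does not involve $x_\ell$. If column $k$ of $A$ is varied in direction $b$, then $w_\ell\cdot v$ changes at the rate

$$-(w_\ell\cdot b)(w_k\cdot v).\tag{6}$$

A *slice* is a hyperplane $\{x:x_\ell=t\}$.

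**Lemma 3.** *In a free model the following hold.*

*(a) If $v\in\mathbb R^p$ vanishes on $an(\ell)$, then $w_\ell\cdot v\equiv0$. Otherwise $w_\ell\cdot v$ is nonzero at every point generic over the entries of $v$, and it does not vanish identically on any slice $\{x_\ell=t\}$.*

*(b) For $v\in U_\ell$, the function $w_\ell\cdot v$ depends only on $x_{sc(\ell)}$. For each $k\in sc(\ell)\setminus\{\ell\}$ there is $v\in U_\ell$ with $\partial_k(w_\ell\cdot v)\not\equiv0$.*

*Proof.* (a) Since $A^{-1}$ is a polynomial in $A$, we have $(A^{-1})_{\ell i}=0$ unless $i\in an(\ell)$. This proves the first claim.

Otherwise, take a shortest directed path from the support of $v$ to $\ell$, starting at $i$, say. Set the entries of $A$ on this path to one and the other off-diagonal entries to zero. Then $\det A[\ell;v]=\pm v_i$. So $\det A[\ell;v]$ is a nonzero polynomial in the edge entries of $A$, and it is nonzero at generic points. The last claim follows from (5).

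(b) A child of $\ell$ that lies in $an(\ell)$ lies in $sc(\ell)$. By block triangularity, the $sc(\ell)$ block of $A^{-1}$ is the inverse of the same block of $A$. This proves the first claim.

For the second, choose $i\in ch(\ell)\cap sc(\ell)$. By (6), $\partial_k(w_\ell\cdot e_i)=-(w_\ell\cdot\gamma_k'')(w_k\cdot e_i)$. Node $k$ also has a child in $sc(\ell)$. By the proof of (a), the numerators of both factors are therefore nonzero polynomials in the jets, and neither vanishes at a generic point. ∎

**Lemma 4.** *In the true model, let $c,v\in U_\ell$. If $s\cdot c+w_\ell\cdot v=0$ on some slice $\{x_\ell=t\}$, then $c=0$.*

*Proof.* For $k\ne\ell$, introduce variables $u_k\in U_k^+$ and $a_k\in e_k+U_k$. Let $M$ have columns $a_k$ for $k\neq\ell$ and $\ell$th column $\gamma_\ell'(t)$. Consider

$$\Phi(u,a)=(\partial_c\lambda)\Big(-\mu+\gamma_\ell(t)+\sum_{k\ne\ell}u_k\Big)\det M+\det M[\ell;v].$$

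By hypothesis, $\Phi$ vanishes when $u_k=\gamma_k(x_k)$ and $a_k=\gamma_k'(x_k)$. Choose the $x_k$, $k\ne\ell$, generic over the entries of $\mu,c,v,\gamma_\ell(t),\gamma_\ell'(t)$. All partial derivatives of $\Phi$ then vanish at this point.

Since $\Phi$ is polynomial in $a$, its derivatives in $u$ vanish at this $u$ for every $a$. Take $a_k=e_k$, so that $\det M=1$ and $\det M[\ell;v]=v_\ell=0$. It follows that $\partial_c\lambda$ and all its derivatives along $\sum_{k\ne\ell}U_k^+$ vanish at $F(x)$.

If $\ell$ has a parent, this sum of subspaces is $\mathbb R^p$, and regularity gives $c=0$. If $\ell$ is a root, $F$ maps the slice onto the hyperplane $\{y_\ell=t-\mu_\ell\}$. Generic choices are dense, so $\partial_c\lambda$ vanishes on this hyperplane. As $c_\ell=0$, the density $q$ is constant on lines of direction $c$ within it. Since $q$ is positive and tends to zero at infinity, $c=0$. ∎

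### S1.4 Proof of Theorem 1

Distribution equivalence says that

$$\lambda(F(x))+\log|\det A(x)|=\tilde\lambda(\tilde F(x))+\log|\det\tilde A(x)|.\tag{7}$$

Let $C_0$ be the countable set of entries of $\mu$, $\tilde\mu$, and of $\gamma_k,\gamma_k',\tilde\gamma_k,\tilde\gamma_k'$ at rational arguments, for all $k$. When $\ell$ and $t$ are fixed, we abbreviate $\gamma=\gamma_\ell(t)$, $\gamma'=\gamma_\ell'(t)$, $w=w_\ell$, and likewise with tildes.

Let $\delta$ be a derivation that vanishes on $C_0$. Apply it to (7) at a point with $x_\ell=t$ and all other coordinates rational. This gives

$$s\cdot\delta\gamma+w\cdot\delta\gamma'=\tilde s\cdot\delta\tilde\gamma+\tilde w\cdot\delta\tilde\gamma'.\tag{8}$$

The four vectors $\delta\gamma,\delta\gamma',\delta\tilde\gamma,\delta\tilde\gamma'$ do not depend on the other coordinates. By continuity, (8) therefore holds on the whole slice $\{x_\ell=t\}$.

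**Step 1: counting children.** Suppose that $\delta$ also vanishes on $\tilde\gamma$ and $\tilde\gamma'$. Then $\delta t=0$, so $\delta\gamma$ and $\delta\gamma'$ lie in $U_\ell$. By (8) and Lemma 4, $\delta\gamma=0$. Linear algebra now gives

$$d\gamma=H\,d\tilde\gamma+Q\,d\tilde\gamma'\pmod{dC_0}\tag{9}$$

for linear maps $H=H_\ell(t):\tilde U_\ell^+\to U_\ell^+$ and $Q:\tilde U_\ell\to U_\ell$. We take the $\ell$th row of (9) to be $dt=dt$, so that $(Hc)_\ell=c_\ell$.

Let $C\supseteq C_0$ be countable. Take $t$ such that (4) holds and the true jet is independent over $C$. Let $h$ and $\tilde h$ be the numbers of children of $\ell$ in the two graphs. Apply $L_D$ to (9) repeatedly. Modulo $dt$ and $dC$, the entries of $d\gamma,\dots,d\gamma^{(n)}$ then lie in the span of the entries of $d\tilde\gamma,\dots,d\tilde\gamma^{(n+1)}$. Thus $(n+1)h\le(n+2)\tilde h$ for every $n$, and $h\le\tilde h$. This proves part (a).

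From now on assume $|\tilde E|\le|E|$, so that $h=\tilde h$ at every node. Suppose that the $d\tilde f_{j\ell}^{(n)}(t)$ satisfy a nontrivial relation modulo $dt$ and $dC$, with highest derivative of order $m$. Applying $L_D$ gives relations of each order $m,\dots,n+1$, and these relations are linearly independent. Hence

$$(n+1)h\le(n+2)h-(n+2-m),$$

which fails for large $n$. So the competing model is also free, and Lemma 3 applies to it.

In particular, for a.e. $t$ we may prescribe

$$(\delta\tilde\gamma,\delta\tilde\gamma',\delta\tilde\gamma'')\in\tilde U_\ell^+\times\tilde U_\ell\times\tilde U_\ell$$

arbitrarily, with $\delta C_0=0$. Then $\delta\gamma$ is given by (9). Taking $D$ as in (4) with $C=C_0$, we obtain $\delta\gamma'$ from

$$d\gamma'=(DH)\,d\tilde\gamma+(H+DQ)\,d\tilde\gamma'+Q\,d\tilde\gamma''\pmod{dC_0}.\tag{10}$$

The map $DH$ takes values in $U_\ell$, because the $\ell$th row of $H$ has rational entries.

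**Step 2: $Q=0$, and the strong components agree.** We show that $Q=0$ for a.e. $t$ and that $\widetilde{sc}(\ell)\subseteq sc(\ell)$. We use induction over the strong components of $\mathcal G$, starting from the sinks.

Let $J$ be the set of descendants of $\ell$ in $\mathcal G$ that lie outside $sc(\ell)$. It is closed under taking descendants. By induction, $\widetilde{sc}(k)\subseteq sc(k)$ for all $k\in J$. Hence $J$ is disjoint from $\widetilde{sc}(\ell)$.

Fix $c\in\tilde U_\ell$ and put $v=Qc$. The prescription $(0,0,c)$ in (8) gives $w\cdot v=0$ on the slice. By Lemma 3(a), $v$ vanishes on $an(\ell)$, so it is supported on $J$. The prescription $(0,c,0)$ gives

$$s\cdot v+w\cdot(H+DQ)c=\tilde w\cdot c\tag{11}$$

on the slice, where $(H+DQ)c\in U_\ell$.

For $x$ in the slice, consider the curve $x(\tau)=F^{-1}(F(x)+\tau v)$, $\tau\in\mathbb R$. Its velocity $A^{-1}v$ is supported on $J$. The curve therefore stays in the slice, and by Lemma 3(b) the terms of (11) that contain $w$ and $\tilde w$ are constant along it. So $\tau\mapsto\lambda(F(x)+\tau v)$ is affine. Since $\lambda\to-\infty$ at infinity, $v=0$. Thus $Q=0$, and (11) becomes

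$$\tilde w\cdot c=w\cdot Hc\quad\text{on }\{x_\ell=t\}.\tag{12}$$

For $k\notin sc(\ell)$, this shows that $\partial_k(\tilde w\cdot c)$ vanishes on a.e. slice, and hence everywhere. Lemma 3(b) for the competing model gives $\widetilde{sc}(\ell)\subseteq sc(\ell)$, which completes the induction.

The entries of $d\gamma$ indexed by $\{\ell\}\cup ch(\ell)$ are independent modulo $dC_0$. By (9), $H$ is onto, and so it is bijective and maps $\tilde U_\ell$ onto $U_\ell$. Reading (12) in the other direction gives $sc(\ell)=\widetilde{sc}(\ell)$.

Finally, evaluating $D$ on (9) gives

$$\gamma'=H\tilde\gamma'.\tag{13}$$

Both sides of (12) equal one for $c=\tilde\gamma'$. So (12) holds for all $c\in\tilde U_\ell^+$.

**Step 3: matching the scores.** For $c\in\tilde U_\ell^+$, define the function $\rho(c)=\tilde s\cdot c-s\cdot Hc$ on the slice. We claim that $\rho=0$ for a.e. $t$. The prescription $(c,0,0)$ in (8) gives

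$$\rho(c)=w\cdot(DH)c.\tag{14}$$

If $\ell$ lies on no cycle, then $(DH)c\in U_\ell$ vanishes on $an(\ell)$, and the claim follows from Lemma 3(a).

Suppose that $\ell$ lies on a cycle. Multiplying (12) by the common density gives

$$\tilde q(\tilde F)\det\tilde A[\ell;c]=\pm\,q(F)\det A[\ell;Hc].$$

Take $c$ to be a coordinate vector. Apply $D$ at the points of the slice whose other coordinates are rational, and divide by the density. We obtain

$$(\tilde s\cdot\tilde\gamma')(\tilde w\cdot c)=(s\cdot\gamma')(w\cdot Hc)+w\cdot(DH)c.$$

By (12)–(14) and continuity,

$$\rho(c)=\rho(\tilde\gamma')\,(\tilde w\cdot c)\quad\text{on the slice}.\tag{15}$$

Choose $k\in\widetilde{sc}(\ell)\setminus\{\ell\}$. In $\tilde{\mathcal G}$, choose a child $i$ of $\ell$ and a child $i'$ of $k$, both in $\widetilde{sc}(\ell)$. Fix all coordinates of a point in the slice except $x_k$. The competing model is free, so for a.e. $x_k$ there is a derivation $\delta$ such that:

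- it vanishes on $C_0$, on the entries of $H$, and on the jets of both models at $x_m$ for all $m\ne k$;
- $\delta\tilde\gamma_k(x_k)=0$ and $\delta\tilde\gamma_k'(x_k)=e_{i'}$.

By (9) and Step 2 at node $k$, also $\delta\gamma_k(x_k)=0$. Thus $\delta$ vanishes on $F(x)$ and $\tilde F(x)$, and therefore on the values of $\rho(e_i)$ and $\rho(\tilde\gamma')$ at $x$. Apply $\delta$ to (15) with $c=e_i$ and use (6):

$$\rho(\tilde\gamma')\,(\tilde w_\ell\cdot e_{i'})\,(\tilde w_k\cdot e_i)=0.$$

By continuity this holds on the whole slice. For a.e. $t$, generic points are dense in the slice, and the last two factors are nonzero at those points by Lemma 3(a). So $\rho(\tilde\gamma')=0$, and (15) proves the claim. We have shown that, for a.e. $t$,

$$\tilde s\cdot c=s\cdot H_\ell(t)c\quad\text{on }\{x_\ell=t\},\qquad c\in\tilde U_\ell^+.\tag{16}$$

**Step 4: how $H_\ell(t)$ depends on $t$.** Put $c=\tilde\gamma'$ in (16) and use (13). This gives $\partial_\ell(\tilde\lambda\circ\tilde F-\lambda\circ F)=0$ for every $\ell$. By (7), $\kappa=\det\tilde A/\det A$ is constant. Equation (12) now reads

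$$\det\tilde A[\ell;c]=\kappa\det A[\ell;H_\ell(t)c].$$

Here $t$ enters only through $H_\ell(t)$. Subtracting the equations for two values $t,t'$ and using Lemma 3(a), we find that

$$(H_\ell(t)-H_\ell(t'))c\ \text{ is supported on }\ ch(\ell)\setminus sc(\ell).\tag{17}$$

By Lemma 4, the functions $s_j$, $j\in ch(\ell)$, are linearly independent on every slice $\{x_\ell=t\}$. Near any $t_0$ we can therefore solve (16) for $H_\ell(t)c-c_\ell e_\ell\in U_\ell$ by Cramer's rule, using $|ch(\ell)|$ fixed values of the other coordinates. So $H_\ell$ agrees a.e. with a smooth function on $\mathbb R$. We replace it by that function. Then (13), (16) and (17) hold for all $t$ and $t'$.

**Step 5: recovering the edges.** Let $\ell\to j$ be an edge of $\tilde{\mathcal G}$. Then $e_j$ lies in both $\tilde U_\ell^+$ and $\tilde U_j^+$. Define a smooth vector field on $\mathbb R^p$ by

$$Y(y)=H_\ell(x_\ell)e_j-H_j(x_j)e_j,\qquad x=F^{-1}(y).$$

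By (16), $\nabla\lambda\cdot Y=\tilde s_j-\tilde s_j=0$. The integral curves of $Y$ thus stay in level sets of $q$. These sets are compact, so the curves are bounded and exist for all time.

Order the strong components of $\mathcal G$ topologically. By (17), $Y_i$ can depend on $x_\ell$ only if $i\in ch(\ell)\setminus sc(\ell)$. By Lemma 3(a), $x_\ell$ depends only on $y_{an(\ell)}$. The same statements hold for $j$. So the block of $Y$ belonging to any strong component depends only on the coordinates of $y$ in strictly earlier components.

Suppose that $Y(y^0)\ne0$, and take the first block in which it is nonzero. Along the integral curve through $y^0$, the earlier blocks of $y$ stay fixed, by induction on the order. The chosen block then moves with constant nonzero velocity, which contradicts boundedness. Hence $Y\equiv0$.

Since $x_\ell$ and $x_j$ vary separately, there is a constant vector $b_j$ with

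$$H_\ell(t)e_j=H_j(t')e_j=b_j\quad\text{for all }t,t'.\tag{18}$$

The first expression lies in $U_\ell$, and the second has $j$th entry one. Therefore $j\in ch(\ell)$. This proves $\tilde E\subseteq E$, and part (a) gives $\tilde E=E$. ∎

### S1.5 Proof of Theorem 2

Let the competing model be on $\mathcal G$, and keep the notation above. For a non-root $k$, (18) shows that $b_k\in e_k+U_k$ and that $b_k\in U_\ell$ for every $\ell\in pa(k)$. So $b_k-e_k$ is supported on $\{j:k\prec j\}$.

For a root $k$, choose a curve $\beta_k$ with $\beta_k'(u)=H_k(u+\tilde\mu_k)e_k$. Then $\beta_k'-e_k$ is supported on $ch(k)=\{j:k\prec j\}$. Consequently

$$T_z(y)=c+\sum_{k\text{ non-root}}y_kb_k+\sum_{k\text{ root}}\beta_k(y_k)$$

is a recombination. By (13) and (18), $T_z\circ\tilde F_z$ and $F_z$ have the same partial derivatives. They are therefore equal for a suitable $c\in\mathbb R^p$.

This construction works for a.e. $z$, and each $T_z$ carries $\tilde q$ to $q$. For two such values $z,z'$, the recombination $R=T_z\circ T_{z'}^{-1}$ preserves $q$. Order the nodes so that $R$ is triangular, and suppose that it fixes the coordinates before $j$. Then it translates the conditional law of $y_j$ given those coordinates and leaves that law unchanged. No probability law is invariant under a nonzero translation, so $R$ fixes coordinate $j$ as well. Hence $R$ is the identity, and $T_z$ does not depend on $z$. With $T=T_z^{-1}$, continuity gives $\tilde F_z=T\circ F_z$ for all $z$.

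Conversely, let $T$ be a recombination. If $k\prec j$, then $\tau_{jk}(F_z(x)_k)$ is a sum of smooth functions of the pairs $(x_\ell,z)$ with $\ell\in\{k\}\cup pa(k)\subseteq pa(j)$. So $T\circ F_z$ and $T(\varepsilon)$ define a model on $\mathcal G$, and it generates the same $X$.

If no $k\prec j$ has $\ell\in\{k\}\cup pa(k)$, none of these terms involves $x_\ell$, and the direct effect is unchanged. If such a $k$ exists, take $\tau_{jk}(u)=u$ and all other terms zero. The direct effect changes by $-1$ when $\ell=k$, and by $\partial_tf_{k\ell}$ otherwise. The latter function is not identically zero, by richness. ∎

### S1.6 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Let $\Delta$ be the population version of $\Delta_n$. For fixed $(u,v)$, the summands of $\varphi_n^F$ are bounded, and they are continuous in $F$ on the compact metrizable set $\mathcal K$. The uniform law of large numbers and dominated convergence show that $\Delta$ is continuous and that $\sup_{\mathcal K}|\Delta_n-\Delta|\to0$ in probability.

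If $\Delta(F')=0$, then $F'_Z(X)$ is independent of $Z$. Its conditional law given $Z=z$ is weakly continuous in $z$, so it is the same for all $z\in\mathcal Z$. This law has a smooth positive density. Thus $F'$ defines a distribution equivalent model.

By Theorem 1 and compactness, $\Delta$ is bounded away from zero on $\mathcal K_{\mathcal G'}$ whenever $\mathcal G'\ne\mathcal G$ and $|E'|\le|E|$. At the true map, $\mathbb E\Delta_n(F)\le3n^{-1/2}$, so the score of $\mathcal G$ is $n^{-1/4}|E|+O_{\mathbb P}(n^{-1/2})$. With probability tending to one, this is below the scores of all such $\mathcal G'$. It is also below $n^{-1/4}(|E|+1)$, which is a lower bound for the score of every graph with more edges. ∎

*Proof of Proposition 3.* Let $\mathcal A$ be the affine space of $4\times4$ matrices with unit diagonal and zero $(4,1)$ entry. Write $E_{jk}=e_je_k^T$, and put

$$A_0=I+\tfrac14(E_{21}+E_{32}+E_{13}+E_{34}).$$

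This matrix is invertible. We show that $A\mapsto A^TA$, from $\mathcal A$ to the symmetric matrices, is a submersion at $A_0$.

A symmetric $W$ is orthogonal to the image of the differential exactly when $A_0W=\operatorname{diag}(d_1,\dots,d_4)+cE_{41}$ for some numbers $d_i$ and $c$. The matrix $A_0WA_0^T$ is symmetric. Comparing its entries $(1,2)$, $(2,3)$, $(3,1)$, $(4,1)$ and $(4,3)$ with the transposed entries gives, in turn, $d_1=0$, $d_2=0$, $d_3=0$, $c=0$ and $d_4=0$. Hence $W=0$.

The map therefore has a smooth right inverse $R$ on a neighborhood $\mathcal N$ of $A_0^TA_0$ that consists of positive definite matrices. Let $\mathcal O$ contain the matrices $B$ with zero diagonal, twelve nonzero entries, and $(I-B)^T(I-B)\in\mathcal N$. This set is open and nonempty. For smooth $B:\mathcal Z\to\mathcal O$, define

$$I-\tilde B(z)=R\big((I-B(z))^T(I-B(z))\big).$$

Then $\tilde B_{41}\equiv0$, and the two centered Gaussian models have the same precision matrix for every $z$. ∎
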